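\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}

\title{\bf A Linear-Time Algorithm for $(1/2+\delta)$-Well-Supported Nash Equilibria in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy profile is an $\eps$-well-supported Nash equilibrium if neither player uses an action that earns more than $\eps$ less than a best response. For $n\times n$ bimatrix games with payoffs in $[0,1]$, Deligkas, Fasoulakis and Markakis achieved $\eps=1/2+\delta$ in time $n^{O(\delta^{-2}\log(1/\delta))}$. We keep their guarantee and make the running time linear in the size of the game. For every fixed $\delta>0$, we compute a $(1/2+\delta)$-well-supported equilibrium deterministically in $O(n^2)$ time. We also prove that this is optimal: for every fixed $\eps<1$, a deterministic algorithm has to read $\Omega(n^2)$ payoffs. Again for fixed $\delta$, a randomized version of the algorithm never errs and takes $O(n\log n)$ expected time, and a deterministic two-party version exchanges $O(\log^2 n)$ bits. The latter lowers the guarantee attainable with polylogarithmic communication from $0.6528+\delta$ to $1/2+\delta$, which answers a question of Deligkas, Fasoulakis and Markakis.
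\end{abstract}

\section{Introduction}

Every finite game has a Nash equilibrium \cite{Nash}, but finding one is PPAD-complete already for two players \cite{DGP,CDT}. Much of the algorithmic work on bimatrix games is therefore about additive approximations, with payoffs scaled to $[0,1]$. In an \emph{$\eps$-Nash equilibrium}, each player's mixed strategy loses at most $\eps$ on average, compared to a best response. An \emph{$\eps$-well-supported Nash equilibrium} ($\eps$-WSNE) imposes this bound on each action that is played. The second notion is the more demanding one, because a bad action cannot be excused by its small probability.

Kontogiannis and Spirakis \cite{KS} computed a $2/3$-WSNE in polynomial time. The constant was lowered to $0.6608$ in \cite{FGSS} and to $0.6528$ in \cite{CDFFJS}. Deligkas, Fasoulakis and Markakis \cite{DFM} then reached $1/2+\delta$ for every constant $\delta>0$, which to our knowledge is the best published guarantee for general games.

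This last improvement is expensive. One case of the algorithm of \cite{DFM} enumerates profiles with up to $\lceil 2\ln(1/\delta)/\delta^2\rceil$ actions per player, so the running time is $n^{O(\delta^{-2}\log(1/\delta))}$. For $\delta=0.1$ the exponent is in the hundreds. The query-efficient variant in \cite{DFM} reads few payoffs, but its enumeration still ranges over all $n$ actions of one player, so its exponent has the same order.

The same case causes trouble when each player knows only her own payoffs. It is observed in \cite{DFM} that the enumeration is related to \textsc{Disjointness} and seems to need linear communication. The best guarantee with polylogarithmic communication thus remained the $0.6528+\delta$ of \cite{CDFFJS}, and improving it is posed in \cite{DFM} as an open problem.

\subsection{Our contribution}

We strengthen the main theorem of \cite{DFM} by reducing the resources that it needs. We do not lower the constant $1/2$. The following table compares the bounds for a $(1/2+\delta)$-WSNE when $\delta>0$ is fixed.

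\begin{center}
\begin{tabular}{l|c|c|c}
 & \cite{DFM} & This paper & Lower bound\\ \hline
Deterministic time & $n^{O(\delta^{-2}\log(1/\delta))}$ & $O(n^2)$ & $\Omega(n^2)$\\
Randomized time & $n^{O(\delta^{-2}\log(1/\delta))}$ & $O(n\log n)$ expected & $\Omega(n)$\\
Communication & $O(n\log n)$ & $O(\log^2 n)$ &
\end{tabular}
\end{center}

\paragraph{Algorithm 1 (main result).}
We use the three-case scheme of \cite{DFM}. Its costly case arises when each player can secure a payoff of about $1/2$ in a certain subgame. We show that one can then construct $O(\log n)$ rows \emph{and} $O(\log n)$ columns within which both players still secure this payoff. The enumeration can be confined to this small block, where its cost is negligible. The rest of the work is to solve three zero-sum games approximately, which we do in $O(n^2)$ time (Theorem~\ref{thm:main}). An adversary argument shows that no deterministic algorithm is asymptotically faster, for any fixed guarantee below $1$ (Theorem~\ref{thm:lower}).

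\paragraph{Algorithm 2: sublinear time.}
Solving the zero-sum games by sampling gives a zero-error algorithm with expected running time $O(n\log n)$ for fixed $\delta$ (Theorem~\ref{thm:random}). It makes $O(\delta^{-2}n\log n)$ payoff queries in expectation. The query algorithm of \cite{DFM} makes $O(\delta^{-4}n\log n)$ queries and may fail.

\paragraph{Algorithm 3: polylogarithmic communication.}
The small block can be sent from one player to the other. For fixed $\delta$, this gives a deterministic protocol with at most four messages and $O(\log^2 n)$ bits (Theorem~\ref{thm:comm}).

\subsection{Further related work}

Our algorithms combine known tools. Near-optimal strategies of logarithmic support in zero-sum games are due to Alth\"ofer \cite{Alt} and to Lipton and Young \cite{LY}. We compute them with multiplicative weights, following Freund and Schapire \cite{FS99} in the deterministic case and Grigoriadis and Khachiyan \cite{GK} in the randomized case. Such strategies were used for communication in \cite{GP,CDFFJS}, and the query algorithm of \cite{DFM} already shrinks the action set of one player in this way. What we add is a second sparsification, which shrinks the action set of the other player too, and a coarse pruning step, which lets us work with ordinary approximate zero-sum solutions. The constant-support sampling lemma is from Czumaj, Fasoulakis and Jurdzi\'nski \cite{CFJ}.

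Fearnley and Savani \cite{FS16} showed that a deterministic algorithm needs $\Omega(n^2)$ queries to find an $\eps$-Nash equilibrium when $\eps<1/2$. For that notion the range cannot be extended, since the algorithm of \cite{DMP} finds a $1/2$-Nash equilibrium after reading $O(n)$ payoffs. Theorem~\ref{thm:lower} shows that for well-supported equilibria the quadratic bound holds for every $\eps<1$. In the communication model, Goldberg and Pastink \cite{GP} obtained a guarantee of about $0.732$ with polylogarithmically many bits, and \cite{CDFFJS} reached $1/2+\delta$ for win-lose games. For sufficiently small constant $\eps$, polynomially many bits are necessary \cite{BR}.

Both notions admit quasi-polynomial algorithms for every constant $\eps>0$ \cite{LMM,KS}. For small $\eps$ this is essentially best possible under the exponential-time hypothesis for PPAD \cite{Rub}. For the weaker notion of $\eps$-Nash equilibrium, the polynomial-time guarantee was recently brought down to about $0.3096$ in general games \cite{LL} and to about $0.2929$ in symmetric games \cite{SJF}.

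\section{Preliminaries}

A bimatrix game is a pair $R,C\in[0,1]^{n\times n}$, where $n\ge 2$. We write $[n]=\{1,\dots,n\}$. Mixed strategies are probability vectors, $\supp(\x)$ is the set of actions to which $\x$ gives positive probability, and $e_i$ is the pure strategy $i$. Under the profile $(\x,\y)$ the row player earns $\RR(\x,\y)=\x^TR\y$ and the column player earns $\CC(\x,\y)=\x^TC\y$. The best-response payoffs are
\[
\varphi(\y)=\max_{i\in[n]}\RR(e_i,\y),\qquad \psi(\x)=\max_{j\in[n]}\CC(\x,e_j).
\]

\medskip\noindent{\bf Well-supported Nash equilibria.}
The profile $(\x,\y)$ is an $\eps$-WSNE if
\[
\RR(e_i,\y)\ge\varphi(\y)-\eps\quad\text{for all } i\in\supp(\x),\qquad
\CC(\x,e_j)\ge\psi(\x)-\eps\quad\text{for all } j\in\supp(\y).
\]

\medskip\noindent{\bf Parameters and rounding.}
Throughout, $\delta\in(0,1/2]$ and
\[
q=\lceil 4/\delta\rceil,\qquad \gamma=\frac1q,\qquad \eta=\frac{\gamma}{8},\qquad
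K=\lceil \eta^{-2}\ln n\rceil,\qquad k=\lceil 2q^2\ln q\rceil .
\]
Thus $q\ge8$, $4\gamma\le\delta$ and $K=O(\delta^{-2}\log n)$, while $k$ does not depend on $n$. A matrix is \emph{rounded} if it has at most $n$ rows, at most $n$ columns, and entries in $\{0,\gamma,2\gamma,\dots,1\}$. Rounding all payoffs down to multiples of $\gamma$ lowers every expected payoff by an amount in $[0,\gamma)$. Hence an $\eps$-WSNE of the rounded game is an $(\eps+\gamma)$-WSNE of the original game.

\medskip\noindent{\bf Model of computation.}
We charge one step for reading and rounding a payoff, for an arithmetic operation, and for a memory access. In Section~\ref{sec:random} we also charge one step for drawing a random integer from a given range. After clearing denominators, all numbers that we use are integers of $O(K\log q)$ bits. For fixed $\delta$ this is $O(\log n)$ bits, so our bounds for fixed $\delta$ hold on the usual word RAM.

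\medskip\noindent{\bf Uniform strategies.}
A strategy is \emph{$m$-uniform} if it is the empirical distribution of a list of $m$ actions, with repetitions allowed. The next lemma is Theorem~2 of \cite{CFJ}. We repeat its short proof.

\begin{lemma}\label{lem:sample}
Let $(\x,\y)$ be a Nash equilibrium of a bimatrix game with entries in $[0,1]$, and let $u$ and $v$ be the two players' payoffs in it. Then there are $k$-uniform strategies $\x_s,\y_s$ such that $\RR(e_i,\y_s)\ge u-\gamma$ for all $i\in\supp(\x_s)$, and $\CC(\x_s,e_j)\ge v-\gamma$ for all $j\in\supp(\y_s)$.
\end{lemma}
\begin{proof}
Draw $k$ rows from $\x$ and $k$ columns from $\y$, all independently, and let $\x_s,\y_s$ be the empirical distributions. Every row of $\supp(\x)$ earns exactly $u$ against $\y$. By Hoeffding's inequality, a given drawn row earns less than $u-\gamma$ against $\y_s$ with probability at most $e^{-2k\gamma^2}\le q^{-4}$. The same holds for a given drawn column. The total failure probability is at most $2kq^{-4}\le 6q^{-2}\ln q<1$.
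\end{proof}

\medskip\noindent{\bf Sparse solutions of zero-sum games.}
We view a matrix $A$ as a zero-sum game in which the maximizer picks a row, and we denote its value by $\val(A)$. A \emph{sparse solution} of $A$ is a pair $(\x,\y)$ of $K$-uniform strategies such that
\[
\gap(\x,\y):=\max_i e_i^TA\y-\min_j \x^TAe_j\le\gamma .
\]
The gap of any pair is nonnegative. To compute sparse solutions we use the standard multiplicative weights bound; see \cite{AHK}.

\begin{lemma}\label{lem:mw}
Let $N\le n$, and let $\g_1,\dots,\g_K\in[0,1]^N$ be any gain vectors. Put $\w_1=(1,\dots,1)$ and $\w_{t+1}(j)=\w_t(j)(1+\eta\,\g_t(j))$, and let $\p_t=\w_t/\|\w_t\|_1$. Then, for every $j\in[N]$,
\[
\frac1K\sum_{t=1}^K \p_t^T\g_t\ \ge\ \frac1K\sum_{t=1}^K \g_t(j)-2\eta .
\]
\end{lemma}
\begin{proof}
We have $\|\w_{t+1}\|_1=\|\w_t\|_1(1+\eta\,\p_t^T\g_t)$. Since $z-z^2\le\ln(1+z)\le z$ for $z\in[0,1]$,
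\[
\eta\sum_t\g_t(j)-\eta^2K\le\ln\w_{K+1}(j)\le\ln\|\w_{K+1}\|_1\le\ln n+\eta\sum_t\p_t^T\g_t .
\]
Divide by $\eta K$ and use $\ln n\le\eta^2K$.
\end{proof}

Our gains are always multiples of $\gamma$. So we can multiply the weights by the integers $8q^2+q\,\g_t(j)$ instead, which leaves $\p_t$ unchanged.

Each round of the deterministic solver needs a matrix-vector product. Computing the $K$ products directly would cost $\Theta(n^2\log n)$ for fixed $\delta$. The following version of the mailman algorithm of Liberty and Zucker \cite{LZ} removes the logarithm.

\begin{lemma}\label{lem:product}
A rounded matrix $A$ can be preprocessed in $O(n^2)$ time so that afterwards $A\w$ can be computed, for any vector $\w$, in $O(n^2\log q/\log n)$ time.
\end{lemma}
\begin{proof}
If $n<(q+1)^2$, the direct product meets the bound. Otherwise let $b=\lfloor\frac12\log_{q+1}n\rfloor\ge1$, so that $b=\Omega(\log n/\log q)$. Split the rows into $O(n/b)$ groups of at most $b$ rows. Within a group, each column shows one of at most $(q+1)^b\le\sqrt n$ patterns of entries. In the preprocessing we list the patterns, and we store the index of the pattern of every column in every group.

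Given $\w$, treat each group as follows. In one pass over the columns, find the total weight of the columns showing each pattern. Each coordinate of $A\w$ in the group is then a sum of at most $\sqrt n$ terms, one per pattern. A group takes $O(n+b\sqrt n)=O(n)$ time, so the product takes $O(n^2/b)$ time.
\end{proof}

\begin{lemma}\label{lem:det}
A sparse solution of a rounded matrix $A$ can be computed deterministically in $O(n^2q^2\log q)$ time.
\end{lemma}
\begin{proof}
Run the process of Lemma~\ref{lem:mw} on the columns of $A$. In round $t$, choose a row $i_t$ that maximizes $e_i^TA\w_t$, and use the gains $\g_t(j)=1-A_{i_tj}$. Since $i_t$ is a best response to $\p_t$, we have $\p_t^T\g_t\le1-\val(A)$. Let $\x$ be the empirical distribution of $i_1,\dots,i_K$. Lemma~\ref{lem:mw} gives
\[
\x^TAe_j\ge\val(A)-2\eta\qquad\text{for all } j.
\]
Now do the same for $J-A^T$, where $J$ is the all-ones matrix. This matrix is rounded and has value $1-\val(A)$. We obtain a $K$-uniform $\y$ with $e_i^TA\y\le\val(A)+2\eta$ for all $i$. Hence $\gap(\x,\y)\le4\eta\le\gamma$. By Lemma~\ref{lem:product}, the $2K=O(q^2\log n)$ rounds take $O(n^2q^2\log q)$ time.
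\end{proof}

\section{The algorithm}

We now present the main algorithm. For a set $S$ of rows, $C_S$ denotes the $|S|\times n$ matrix formed by those rows of $C$.

\begin{tcolorbox}[title={Algorithm 1: A $(\frac12+\delta)$-WSNE in linear time}]
{\bf Input:} A bimatrix game $(R,C)$ and $\delta\in(0,\frac12]$.

\smallskip
{\bf 0.} Round all payoffs down to multiples of $\gamma$. The remaining steps use the rounded game.

\smallskip
{\bf 1.} Find a sparse solution $(\x^*,\y^*)$ of $R$.

\smallskip
{\bf 2.} Find a sparse solution $(\hat\y,\hat\x)$ of $C^T$.

\smallskip
{\bf 3.} If $\varphi(\y^*)\ge\psi(\hat\x)$, let
\[
S=\{i\in\supp(\x^*):\ \RR(e_i,\y^*)\ge\varphi(\y^*)-\tfrac12\}.
\]
\begin{itemize}
\item[{\bf (a)}] If $\varphi(\y^*)\le\frac12$, return $(\hat\x,\y^*)$.
\item[{\bf (b)}] Otherwise find a sparse solution $(\y',\x')$ of $C_S^T$. If $\psi(\x')\le\frac12$, return $(\x',\y^*)$.
\item[{\bf (c)}] Otherwise let $T=\supp(\y')$. Go through the $k$-uniform profiles $(\x,\y)$ with $\supp(\x)\subseteq S$ and $\supp(\y)\subseteq T$. Return one in which every action that is played earns at least $\frac12-4\gamma$.
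\end{itemize}
{\bf 4.} If $\varphi(\y^*)<\psi(\hat\x)$, carry out Step 3 with the roles of the players exchanged.
\end{tcolorbox}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,\frac12]$ and every $n\times n$ bimatrix game with payoffs in $[0,1]$, Algorithm 1 deterministically computes a $(\frac12+\delta)$-WSNE in time
\[
O\big(\delta^{-2}\log(1/\delta)\cdot n^2\big)+2^{O(\delta^{-2}\log^2(1/\delta))}.
\]
In particular, it runs in $O(n^2)$ time for every fixed $\delta$.
\end{theorem}

The three cases correspond to those of \cite{DFM}. We explain them informally before giving the proof.
\begin{itemize}
\item {\bf Case (a): low payoffs.} Each player is held to a best-response payoff of at most $\frac12$. All actions are then acceptable.
\item {\bf Case (b): low-high payoffs.} The rows of $S$ are acceptable against $\y^*$ by construction. If a mixture of them holds the column player to $\frac12$, she is content with $\y^*$.
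\item {\bf Case (c): high payoffs.} The set $S$ secures about $\frac12$ for the row player against \emph{every} column. This remains true however we restrict the columns afterwards. So we may keep only the few columns $T$ that secure about $\frac12$ for the column player against $S$. Both players earn about $\frac12$ or more in every equilibrium of the block $S\times T$. Deviations to actions outside the block earn at most $1$, so they never have to be examined.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

By symmetry it is enough to analyze Step 3. Payoffs refer to the rounded game unless we say otherwise. The first lemma shows that little is lost when $\x^*$ is restricted to $S$. Only rows that are worse than a best response by more than $\frac12$ are discarded, so the loss is linear in $\gamma$.

\begin{lemma}\label{lem:S}
The set $S$ is nonempty, and there is a strategy $\x_S$ supported on $S$ with $\RR(\x_S,e_j)\ge\varphi(\y^*)-3\gamma$ for every $j\in[n]$.
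\end{lemma}
\begin{proof}
Since $(\x^*,\y^*)$ is a sparse solution of $R$,
\begin{equation}\label{eq:guarantee}
\RR(\x^*,e_j)\ge\varphi(\y^*)-\gamma\qquad\text{for all } j\in[n].
\end{equation}
Let $\mu$ be the probability that $\x^*$ places outside $S$. Averaging \eqref{eq:guarantee} over $\y^*$ and using the definition of $S$, we get
\[
\varphi(\y^*)-\gamma\le\RR(\x^*,\y^*)\le(1-\mu)\varphi(\y^*)+\mu\big(\varphi(\y^*)-\tfrac12\big)=\varphi(\y^*)-\tfrac{\mu}{2}.
\]
So $\mu\le2\gamma<1$, and $S$ is nonempty. Let $\x_S$ be $\x^*$ conditioned on $S$. For every $j$,
\[
\RR(\x^*,e_j)\le(1-\mu)\RR(\x_S,e_j)+\mu\le\RR(\x_S,e_j)+2\gamma .
\]
The claim now follows from \eqref{eq:guarantee}.
\end{proof}

\begin{lemma}[Cases 3(a) and 3(b)]\label{lem:ab}
A profile returned in Case 3(a) or 3(b) is a $(\frac12+\gamma)$-WSNE of the original game.
\end{lemma}
\begin{proof}
Payoffs are nonnegative. So if a player's best-response payoff is at most $\frac12$, all her actions are within $\frac12$ of it. In Case 3(a) this applies to both players, because $\psi(\hat\x)\le\varphi(\y^*)\le\frac12$. In Case 3(b) it applies to the column player. There we also have $\supp(\x')\subseteq S$, and every row of $S$ earns at least $\varphi(\y^*)-\frac12$ against $\y^*$. In both cases the output is a $\frac12$-WSNE of the rounded game, and undoing the rounding costs at most $\gamma$.
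\end{proof}

\begin{lemma}[Case 3(c)]\label{lem:c}
If the algorithm reaches Case 3(c), the search succeeds, and its output is a $(\frac12+4\gamma)$-WSNE of the original game.
\end{lemma}
\begin{proof}
In this case $\varphi(\y^*)>\frac12$ and $\psi(\x')>\frac12$. Since $(\y',\x')$ is a sparse solution of $C_S^T$,
\begin{equation}\label{eq:column}
\CC(e_i,\y')\ge\psi(\x')-\gamma>\tfrac12-\gamma\qquad\text{for all } i\in S.
\end{equation}
Let $(\x,\y)$ be a Nash equilibrium of the game restricted to $S\times T$, with payoffs $u$ and $v$. The strategy $\x_S$ of Lemma~\ref{lem:S} is available to the row player in this game, so
\[
u\ge\RR(\x_S,\y)>\tfrac12-3\gamma .
\]
The strategy $\y'$ is available to the column player, so \eqref{eq:column} gives $v\ge\CC(\x,\y')>\frac12-\gamma$. Apply Lemma~\ref{lem:sample} to the restricted game. It yields a $k$-uniform profile on $S\times T$ in which every action that is played earns at least $\frac12-4\gamma$. Hence the search succeeds.

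Consider any profile that the search accepts. The original payoffs are at least the rounded ones, so every action that is played earns at least $\frac12-4\gamma$ in the original game. No action earns more than $1$.
\end{proof}

As $4\gamma\le\delta$, Lemmas~\ref{lem:ab} and~\ref{lem:c} prove correctness. We turn to the cost of the search.

\begin{lemma}\label{lem:search}
The search in Case 3(c) takes $O(n)+2^{O(q^2\log^2q)}$ time.
\end{lemma}
\begin{proof}
Both $S$ and $T$ have at most $K\le65q^2\ln n$ elements. There are at most $K^{2k}$ pairs of lists to try, and each is tested in $O(k^2)$ time. From $\ln n=4k\ln(n^{1/(4k)})\le4k\,n^{1/(4k)}$ we get $(\ln n)^{2k}\le(4k)^{2k}\sqrt n$. Therefore
\[
k^2K^{2k}\le F\sqrt n\le n+F^2,\qquad\text{where } F=k^2(260\,q^2k)^{2k}=2^{O(q^2\log^2q)}.\qedhere
\]
\end{proof}

Rounding takes $O(n^2)$ time. The algorithm finds at most three sparse solutions, each in $O(n^2q^2\log q)$ time by Lemma~\ref{lem:det}. The strategies in them are $K$-uniform, so $\varphi(\y^*)$, $\psi(\hat\x)$, $\psi(\x')$, $S$ and $T$ can be computed in $O(nK)$ time. Adding the bound of Lemma~\ref{lem:search} completes the proof of Theorem~\ref{thm:main}. \qed

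\subsection{A matching lower bound}

A \emph{payoff query} names a cell $(i,j)$ and returns the pair $(R_{ij},C_{ij})$. We show that a deterministic algorithm has to query a constant fraction of the cells, even for a guarantee much weaker than $\frac12+\delta$.

\begin{theorem}\label{thm:lower}
Let $0\le\eps<1$ and $n\ge5/(1-\eps)$. A deterministic algorithm that finds an $\eps$-WSNE of every $n\times n$ game with payoffs in $\{0,1\}$ makes more than $(1-\eps)n^2/20$ payoff queries on some such game.
\end{theorem}
\begin{proof}
Let $t=\lfloor(1-\eps)n/5\rfloor$. Then $t\ge1$ and $t\ge(1-\eps)n/10$. Suppose that the algorithm never makes more than $(1-\eps)n^2/20\le tn/2$ queries. We may assume that it never repeats a query.

Call rows and columns \emph{lines}. An adversary maintains an ordered list of lines, which is empty at the start. A line is appended as soon as $t$ of its cells have been queried and answered, with ties broken arbitrarily. Listed lines count as earlier than unlisted ones. The query $(i,j)$ is answered as follows.
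\begin{itemize}
\item If neither row $i$ nor column $j$ is listed, the answer is $(0,0)$, and the cell is called \emph{blank}.
\item Otherwise the owner of the later line wins. The answer is $(1,0)$ if column $j$ is earlier than row $i$, and $(0,1)$ if row $i$ is earlier than column $j$.
\end{itemize}
Every line has at most $t$ blank cells. At any moment we may append all unlisted lines in any order, and fill the unqueried cells by the second rule. The resulting game agrees with the answers given, and in each of its non-blank cells the later line wins. So the algorithm stops after at most $tn/2$ queries, with some output $(\x,\y)$. At that point at most $n/2$ rows and at most $n/2$ columns are listed.

If no line in the supports of $\x$ and $\y$ is listed, append one row of $\supp(\x)$. Now consider the earliest listed line that belongs to one of the two supports. By symmetry we may assume that it is a row $i_0$. Append all unlisted columns, and after them the set $U$ of unlisted rows. Complete the game as above. Since $n\ge5$, we have $|U|\ge n/2-1\ge n/4$.

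Every column of $\supp(\y)$ is later than $i_0$, so $\RR(e_{i_0},\y)=0$. A row of $U$ is later than every column, so it earns $1$ in each of its non-blank cells. Each column has at most $t$ blank cells, and therefore
\[
\sum_{i\in U}\big(1-\RR(e_i,\y)\big)\le t .
\]
Hence $\varphi(\y)\ge1-4t/n\ge1-\frac45(1-\eps)>\eps$. Since $i_0\in\supp(\x)$, the output is not an $\eps$-WSNE, a contradiction.
\end{proof}

\section{A Sublinear-Time Algorithm}\label{sec:random}

Randomized algorithms can avoid the bound of Theorem~\ref{thm:lower}. Apart from the rounding, Algorithm 1 needs the whole input only when it computes sparse solutions. We replace that routine with sampled play, in the manner of \cite{GK}.

\begin{lemma}\label{lem:rand}
There is a randomized algorithm that always returns a sparse solution of a given rounded matrix $A$ and has expected running time $O(nK)$.
\end{lemma}
\begin{proof}
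Run two copies of the process of Lemma~\ref{lem:mw}. One maintains distributions $\p_t$ on the rows, and the other maintains distributions $\rr_t$ on the columns. In round $t$, draw $i_t$ from $\p_t$ and $j_t$ from $\rr_t$. Row $i$ gains $A_{ij_t}$ and column $j$ gains $1-A_{i_tj}$. A round reads one row and one column, and takes $O(n)$ time.

Let $\x$ and $\y$ be the empirical distributions of the drawn rows and columns. For every outcome of the draws, Lemma~\ref{lem:mw} gives
\[
\max_i e_i^TA\y\le\frac1K\sum_t\p_t^TAe_{j_t}+2\eta,\qquad
\min_j\x^TAe_j\ge\frac1K\sum_t e_{i_t}^TA\rr_t-2\eta .
\]
Given the first $t-1$ rounds, both $\p_t^TAe_{j_t}$ and $e_{i_t}^TA\rr_t$ have expectation $\p_t^TA\rr_t$. Thus $\mathbb{E}[\gap(\x,\y)]\le4\eta=\gamma/2$. The gap is nonnegative, so by Markov's inequality it is at most $\gamma$ with probability at least $\frac12$. We compute the gap exactly in $O(nK)$ time, and start again if it exceeds $\gamma$. The expected number of attempts is at most two.
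\end{proof}

\begin{tcolorbox}[title={Algorithm 2: Sublinear-time version of Algorithm 1}]
Run Algorithm 1 with two changes.

\smallskip
{\bf 1.} Skip Step 0, and round each payoff at the moment it is read.

\smallskip
{\bf 2.} Compute every sparse solution by Lemma~\ref{lem:rand}.
\end{tcolorbox}

\begin{theorem}\label{thm:random}
For every $\delta\in(0,\frac12]$ and every $n\times n$ bimatrix game with payoffs in $[0,1]$, Algorithm 2 always returns a $(\frac12+\delta)$-WSNE. In expectation it makes $O(\delta^{-2}n\log n)$ payoff queries and runs in time
\[
O(\delta^{-2}n\log n)+2^{O(\delta^{-2}\log^2(1/\delta))}.
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:S}--\ref{lem:search} hold for any choice of sparse solutions, so the output is always correct. By Lemma~\ref{lem:rand}, the sparse solutions take $O(nK)$ expected time and queries. All other steps except the search take $O(nK)$ time and queries. The search needs only the $|S|\,|T|\le nK$ cells of $S\times T$, and Lemma~\ref{lem:search} bounds its time.
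\end{proof}

For fixed $\delta<\frac12$ this is optimal up to the factor $\log n$. Indeed, let $C=0$, and let $R$ be zero except for one uniformly random row of ones. For $\eps<1$, the row player uses only that row in every $\eps$-WSNE, and identifying it takes $\Omega(n)$ queries in expectation.

The exponential terms in Theorems~\ref{thm:main} and~\ref{thm:random} are additive, so $\delta$ may also shrink with $n$. For $\delta=(\log n)^{-1/3}$ they are $n^{o(1)}$. This gives a $(\frac12+o(1))$-WSNE in deterministic time $n^2\,\mathrm{polylog}\,n$, or in expected time $n\,\mathrm{polylog}\,n$.

\section{A Communication-Efficient Algorithm}

In the model of \cite{GP}, the row player holds $R$ and the column player holds $C$, and we count the bits that they exchange. Each sparse solution in Algorithm 1 is computed from the payoffs of one player. Only the search uses both matrices, and it looks at a block of at most $K\times K$ cells.

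\begin{tcolorbox}[title={Algorithm 3: Two-party version of Algorithm 1}]
{\bf 1.} Each player rounds her matrix. The row player computes $(\x^*,\y^*)$ and $S$. The column player computes $(\hat\y,\hat\x)$.

\smallskip
{\bf 2.} The row player sends $\varphi(\y^*)$, $\y^*$ and $S$.

\smallskip
{\bf 3.} If $\varphi(\y^*)\ge\psi(\hat\x)$, the column player determines which case of Step 3 of Algorithm 1 applies, and announces it.
\begin{itemize}
\item[{\bf (a)}] She sends $\hat\x$. The output is $(\hat\x,\y^*)$.
\item[{\bf (b)}] She sends $\x'$. The output is $(\x',\y^*)$.
\item[{\bf (c)}] She sends $T$ and her rounded payoffs on $S\times T$. The row player performs the search and sends back the profile found, which is the output.
\end{itemize}
{\bf 4.} If $\varphi(\y^*)<\psi(\hat\x)$, the column player says so, and Steps 2 and 3 are run with the roles exchanged.
\end{tcolorbox}

\begin{theorem}\label{thm:comm}
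For every $\delta\in(0,\frac12]$ and every $n\times n$ bimatrix game with payoffs in $[0,1]$, Algorithm 3 ends with both players knowing the same $(\frac12+\delta)$-WSNE. It is deterministic, and it uses at most four messages and $O(\delta^{-4}\log(1/\delta)\log^2n)$ bits. Each player's running time obeys the bound of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Once the column player knows $S$, she knows $C_S$. She can then compute $(\y',\x')$, $\psi(\x')$ and $T$ by herself. In Case (c) the row player knows both rounded matrices on $S\times T$, which is all that the search uses. So the protocol simulates Algorithm 1, and Theorem~\ref{thm:main} gives its correctness and running time. It uses at most three messages, plus one if the roles are exchanged.

The number $\varphi(\y^*)$ is a multiple of $\gamma/K$ in $[0,1]$, so it takes $O(\log(qK))$ bits. Each strategy or set that is sent is a list of at most $\max(K,k)$ actions, and an action takes $\lceil\log_2n\rceil$ bits. The payoffs on $S\times T$ take $O(K^2\log q)$ bits. The total is
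\[
O\big((K+k)\log n+K^2\log q\big)=O(q^4\log q\cdot\log^2n).\qedhere
\]
\end{proof}

This does not conflict with the hardness of \textsc{Disjointness}. Deciding whether an arbitrary game has a profile with high payoffs for both players does contain that problem. In Case (c), however, the two zero-sum solutions already guarantee such a profile, and they locate one inside $S\times T$.

\section{Discussion}

For every fixed $\delta\in(0,\frac12)$, the deterministic time complexity of finding a $(\frac12+\delta)$-WSNE is $\Theta(n^2)$. The same guarantee can be obtained in $O(n\log n)$ expected time, or with $O(\log^2n)$ bits of communication. We close with three questions.
\begin{itemize}
\item Can a constant below $\frac12$ be reached in general games in linear time, or with polylogarithmic communication? Our argument stops at $\frac12$. With a threshold $\eps$ in Cases (a) and (b), Case (c) secures payoffs of about $\eps$, and this gives only a $(1-\eps)$-WSNE.
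\item Can the additive term that is exponential in $1/\delta$ be made polynomial, while the dependence on the input size stays linear?
\item For fixed $\delta$, is the randomized complexity $\Theta(n)$ or $\Theta(n\log n)$, and are $\Omega(\log^2n)$ bits of communication necessary?
\end{itemize}

\end{document}
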